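# A logarithmic lower bound and a matching step size for Newton's method on the Tikhonov-Morozov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much can be gained from the choice of step size in the method of Schenkels and Vanroose, which applies Newton's method to the Tikhonov normal equations and the discrepancy principle in the unknowns $(x,\alpha)$. The iteration starts from a Tikhonov solution whose parameter is wrong by a factor $R$ and uses step sizes in $(0,1]$ that keep $\alpha$ positive. We construct problems on which every such sequence of step sizes needs $\Omega(\log R)$ iterations. We then give an explicit step size that reaches relative accuracy $tol$ on every solvable problem within $3\log_2R+\log_2\log_2(1/tol)+C$ iterations, where $C$ is an absolute constant. The factor $3$ drops to $1.45$ if the initial parameter is too small. In comparison, the original step sizes can need $\Omega(R^{4/3})$ iterations, and backtracking can fail on a scalar problem.

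## 1. Introduction

We study linear inverse problems $Ax=b$ with $A\in\mathbb R^{m\times n}$ and noisy data $b\in\mathbb R^m$. Tikhonov regularization replaces the solution by
$$x_\alpha=(A^TA+\alpha I)^{-1}A^Tb,\qquad \alpha>0,$$
and Morozov's discrepancy principle [8] selects the parameter for which $\|Ax_\alpha-b\|$ equals a given noise level $\varepsilon$. Together these conditions form the non-linear system
$$F(x,\alpha)=\begin{pmatrix}(A^TA+\alpha I)x-A^Tb\\ \tfrac12\|Ax-b\|^2-\tfrac12\varepsilon^2\end{pmatrix}=0. \tag{1.1}$$
We write $(x^*,\alpha^*)$ for its solution with $\alpha^*>0$.

One way of solving (1.1) is the NTM method of Schenkels and Vanroose [11]. It starts on the discrepancy curve, that is, at a point $(x_{\alpha_0},\alpha_0)$, and takes damped Newton steps. The step size comes from a perturbation bound for the Jacobian. No iteration bound is given in [11], and the experiments there with a Krylov projection often use tens of thousands of Newton steps. The authors identify the step size as the main obstacle and suggest backtracking as a possible remedy.

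Another way is to use the multiplier $1/\alpha$ as the unknown. This is done by Landi [6] and, with Krylov projections, by Cornelis, Schenkels and Vanroose [2], Cornelis and Vanroose [3] and Li [7]. These methods use backtracking. The change of variables alters the Newton direction, so they do not settle the question for (1.1). Known lower bounds for Newton type methods, such as [1, 5], concern general classes of objective functions and do not settle it either.

In this paper we answer the question up to a constant factor in terms of
$$R=\max\{\alpha^*/\alpha_0,\ \alpha_0/\alpha^*\}.$$
As in [11], we start on the discrepancy curve, use exact Newton directions and take step sizes in $(0,1]$ that keep $\alpha$ positive. Section 2 expresses the iteration in filter factors. In section 3 we show that $\Omega(\log R)$ iterations are needed when $\alpha_0<\alpha^*$ and the squared discrepancy, less its minimum, behaves like $\alpha^p$ with $1<p<2$. This holds even if the step sizes are chosen with knowledge of the solution. We also show that a step which more than doubles $\alpha$ can make convergence impossible. In section 4 we give a step size that attains the order $\log R$ on every solvable problem, with constants independent of $A$, $b$ and $\varepsilon$. Section 5 compares it with the step sizes of [11] and with backtracking, and section 6 lists the questions that remain.

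## 2. Tikhonov-Morozov system

### 2.1. Filter factors

Let $b_\perp$ be the component of $b$ orthogonal to the range of $A$. We assume throughout that the problem is solvable, meaning $\|b_\perp\|<\varepsilon<\|b\|$, and put $\delta=(\varepsilon^2-\|b_\perp\|^2)^{1/2}$.

Let $\sqrt{\lambda_i}$ be the singular values of $A$, let $w_i$ be the right singular vectors, and let $\beta_i$ be the coefficients of $b$ along the left singular vectors. We keep only the indices with $\lambda_i\beta_i\ne0$. All iterates will have the form
$$x=\sum_i f_i\,\frac{\beta_i}{\sqrt{\lambda_i}}\,w_i, \tag{2.1}$$
where the $f_i$ are the usual filter factors [4]. Operations and inequalities on vectors indexed by $i$ are componentwise. We write
$$\langle y\rangle=\sum_i\beta_i^2y_i,\qquad \|y\|_b=\langle y^2\rangle^{1/2}.$$
To a point $(x,\alpha)$ we attach
$$u=1-f,\qquad v=\frac{\alpha}{\lambda+\alpha},\qquad a=1-v,\qquad e=u-v=a-f,\qquad q=\frac{\alpha}{\alpha^*}.$$
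Then $\|Ax-b\|^2=\|u\|_b^2+\|b_\perp\|^2$, and $x=x_\alpha$ exactly when $e=0$. A star denotes the value at $\alpha^*$. Direct calculation gives
$$v/v^*=qa+v,\qquad v^*-v=(1-q)\,av^*=(1/q-1)\,a^*v. \tag{2.2}$$

The discrepancy curve is described by
$$\varphi(\alpha)=\langle v^2\rangle=\|Ax_\alpha-b\|^2-\|b_\perp\|^2,\qquad W(\alpha)=\tfrac12\alpha\varphi'(\alpha)=\langle av^2\rangle .$$
The function $\varphi$ is strictly increasing and $\varphi(\alpha^*)=\delta^2$. Since $d\log(av^2)/d\log\alpha=2a-v$, we have
$$-1\le \frac{d\log W}{d\log\alpha}\le2,\qquad \varphi(\alpha)-\delta^2=2\int_{\alpha^*}^{\alpha}W(t)\,\frac{dt}t. \tag{2.3}$$
In particular,
$$2(1-1/q)\,W^*\le\varphi(\alpha)-\delta^2\le(q^2-1)\,W^*\qquad\text{for }q\ge1. \tag{2.4}$$

We measure accuracy by
$$\operatorname{err}=\max\left\{\frac{|\alpha-\alpha^*|}{\alpha^*},\ \frac{\|x-x^*\|}{\|x^*\|},\ \frac{\|A(x-x^*)\|}{\delta}\right\}.$$
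Since $\|A(x-x^*)\|=\|u-v^*\|_b$, the condition $\operatorname{err}\le\frac12$ implies
$$\alpha\ge\alpha^*/2\qquad\text{and}\qquad\|u\|_b\le2\delta. \tag{2.5}$$
Our lower bounds use only (2.5).

### 2.2. Newton iterations

Let $(\Delta x_k,\Delta\alpha_k)$ be the Newton direction for (1.1) at $(x_k,\alpha_k)$. A *run* is a sequence
$$x_0=x_{\alpha_0},\qquad (x_{k+1},\alpha_{k+1})=(x_k,\alpha_k)+\gamma_k(\Delta x_k,\Delta\alpha_k),$$
with $0<\gamma_k\le1$ and $\alpha_k>0$ for all $k$. A run stops if the Jacobian is singular. When discussing one step we drop the index and mark the next iterate with a prime. We put
$$\tau=\Delta\alpha/\alpha,\qquad s=\gamma\tau,\qquad\text{so that}\qquad\alpha'=(1+s)\alpha,$$
and
$$E=\|u\|_b^2-\delta^2,\qquad G=\delta^2-\varphi(\alpha),\qquad N=\tfrac12\big(\|e\|_b^2+G\big),\qquad P=\langle ufv\rangle .$$
Note that $N>0$ whenever $\alpha<\alpha^*$.

**Lemma 2.1.** *At a point of the form (2.1) with $\alpha>0$, the Jacobian is invertible if and only if $P\neq0$. In that case the next iterate has the same form, and*
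$$\tau=N/P,\qquad u'=(1-\gamma)u+\gamma v+svf, \tag{2.6}$$
$$\langle u(u-u')\rangle=\gamma E/2,\qquad E'=(1-\gamma)E+\|u'-u\|_b^2. \tag{2.7}$$

*Proof.* The Schur complement of $A^TA+\alpha I$ in the Jacobian is
$$-(Ax-b)^TA(A^TA+\alpha I)^{-1}x=P/\alpha.$$
The first block of the Newton equations reads $x+\Delta x=x_\alpha-\Delta\alpha(A^TA+\alpha I)^{-1}x$. It preserves the form (2.1) and gives $\Delta u=\tau vf-e$. The last equation reads $\langle u\,\Delta u\rangle=-E/2$. Hence $\tau P=\langle ue\rangle-E/2=N$. The remaining formulas follow from $u'=u+\gamma\Delta u$. ∎

Two consequences hold for all step sizes. The first includes the fact that the residual cannot return below the noise level, which was observed for the multiplier formulation in [3, Lemma 4.2].

**Lemma 2.2.** *Every step satisfies $\|u'\|_b\ge\min\{\|u\|_b,\delta\}$ and $\|u'\|_b\ge\|u\|_b/2$.*

*Proof.* By (2.7) we have $\|u'\|_b^2\ge(1-\gamma)\|u\|_b^2+\gamma\delta^2$, which gives the first bound. Also $\langle uu'\rangle\ge(1-\gamma/2)\|u\|_b^2$, so the second follows from the Cauchy-Schwarz inequality. ∎

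The second consequence involves the accumulated increase of the parameter,
$$T_k=\alpha_0+\sum_{j<k}\max\{\alpha_{j+1}-\alpha_j,\,0\}\ \ge\ \alpha_k .$$

**Lemma 2.3.** *Every run satisfies $|u_k|\le\exp(2T_k/\lambda)-1$.*

*Proof.* Let $V_k=\alpha_0+\sum_{j<k}|\alpha_{j+1}-\alpha_j|=2T_k-\alpha_k$ and $U_k=\exp(V_k/\lambda)-1$. Then $v_k\le\alpha_k/\lambda\le U_k$, and in particular $|u_0|\le U_0$. If $|u|\le U$, then (2.6) and $|sv|\le|\alpha'-\alpha|/\lambda$ give
$$1+|u'|\le(1+U)\big(1+|\alpha'-\alpha|/\lambda\big)\le1+U'.$$
The lemma follows by induction. ∎

## 3. Lower bounds

### 3.1. Arbitrary step sizes

A large increase of $\alpha$ pushes some filter factors far outside $[0,1]$. These components contribute negatively to $P$, and when they dominate, the Newton direction points away from $\alpha^*$. The next lemma detects this from the size of the residual.

**Lemma 3.1.** *Every iterate of a run satisfies*
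$$\frac P\alpha\le9\int_0^T\frac{\varphi(t)}{t^2}\,dt-\frac{\|u\|_b^2}{6T}.$$

*Proof.* Since
$$\int_0^T\frac{\varphi(t)}{t^2}\,dt=\int_0^T\big\langle(\lambda+t)^{-2}\big\rangle\,dt=\Big\langle\frac{T}{\lambda(\lambda+T)}\Big\rangle,$$
it suffices to prove, for each component, that
$$\frac{u(1-u)}{\lambda+\alpha}+\frac{u^2}{6T}\le\frac{9T}{\lambda(\lambda+T)}.$$
If $\lambda\le2T$, we use $u(1-u)\le(1-u^2)/2$ and $\lambda+\alpha\le3T$. The left side is then at most $1/(2\lambda)$, which suffices. If $\lambda>2T$, lemma 2.3 gives $|u|\le3.5\,T/\lambda$. The left side is then at most $6T/\lambda^2$, which suffices because $\lambda+T\le3\lambda/2$. ∎

**Theorem 3.2.** *Let $\alpha_0<\alpha^*$, $1<p<2$ and $\kappa\ge1$. Suppose that*
$$\varphi(t)\le\kappa\delta^2(t/\alpha^*)^p\quad(0<t\le\alpha^*),\qquad \varphi(t)\ge\kappa^{-1}\delta^2(t/\alpha^*)^p\quad(\alpha_0\le t\le\alpha^*).$$
*There is a constant $M>1$, depending only on $p$ and $\kappa$, such that in every run*
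$$\operatorname{err}_\nu\le\tfrac12\quad\Longrightarrow\quad\nu\ge\frac{\log R}{\log M}-2 .$$

*Proof.* Define
$$K=\frac{54\kappa}{p-1},\qquad L=(4\kappa K)^{1/p},\qquad M=(2L)^{2/(2-p)},\qquad\psi(t)=\delta\sqrt K\,(t/\alpha^*)^{p/2}.$$
Then $L\ge14\kappa$, $M\ge4L^2$ and $\psi(\alpha^*/L)=\delta/(2\sqrt\kappa)$. The claim is trivial if $R<L$, so assume that $\alpha_0\le\alpha^*/L$. By (2.5), $T_\nu\ge\alpha^*/2$. Hence there is a last index $j$ with $T_j\le\alpha^*/L$, and $j<\nu$.

We first show that
$$\|u_k\|_b\le\psi(T_k)\qquad\text{for }k\le j. \tag{3.1}$$
Suppose this fails at some $k\le j$. Lemma 3.1 and the upper bound on $\varphi$ give
$$\frac{P_k}{\alpha_k}\le\frac{\psi(T_k)^2-\|u_k\|_b^2}{6T_k}<0.$$
Since $\alpha_k<\alpha^*$ we have $N_k>0$, so $\alpha$ decreases and $T_{k+1}=T_k$. As $\psi(T_k)<\delta$, lemma 2.2 gives $\|u_{k+1}\|_b>\psi(T_{k+1})$. The argument therefore repeats at every later step. This yields $T_\nu=T_k<\alpha^*/2$, a contradiction.

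Next we bound the ratios $\rho_k=T_{k+1}/T_k$. Let $k\le j$, suppose that $\rho_k>M$, and drop the index. Since $\alpha_0\le LT\le\alpha^*$, the lower bound on $\varphi$ gives $\varphi(LT)\ge4\psi(T)^2$. By (3.1),
$$\Big\|\frac f{\lambda+\alpha}\Big\|_b\ge\Big\|\frac{1-u}{\lambda+LT}\Big\|_b\ge\frac{\sqrt{\varphi(LT)}-\|u\|_b}{LT}\ge\frac{\psi(T)}{LT}.$$
In (2.6) we have $svf=(\rho-1)Tf/(\lambda+\alpha)$, while $\|u\|_b$ and $\|v\|_b$ are both at most $\psi(T)$. Consequently
$$\|u'\|_b\ge\psi(T)\Big(\frac{\rho-1}L-1\Big)\ge\frac{\rho\,\psi(T)}{2L}=\psi(T')\Big(\frac\rho M\Big)^{1-p/2}. \tag{3.2}$$
For $k<j$ this contradicts (3.1). Thus $\rho_k\le M$ for all $k<j$.

The step with index $j$ may be longer, but the residual it creates must be removed afterwards. By lemma 2.2 and (2.5), $\|u_{j+1}\|_b\le2^{\nu-j}\delta$. Moreover $\psi(T_{j+1})\ge\delta/(2\sqrt\kappa)$. If $\rho_j>M$, then (3.2) gives
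$$(\rho_j/M)^{1-p/2}\le2\sqrt\kappa\;2^{\nu-j}\le(2L)^{\nu-j}.$$
So $\rho_j\le M^{\nu-j+1}$ in either case. We conclude that $\alpha^*/L<T_{j+1}\le\alpha_0M^{\nu+1}$, and hence $R\le M^{\nu+2}$. ∎

**Corollary 3.3.** *For every $R>1$ there is a problem with $\alpha^*=R\alpha_0$ on which every run needs at least $\frac1{51}\log_2R-2$ iterations to reach $\operatorname{err}\le\frac12$. There is also a problem with $\alpha_0=R\alpha^*$ on which every run needs at least $\log_2R-2$.*

*Proof.* For the first claim take
$$A=\operatorname{diag}(2^{-i/2}),\qquad b_i=2^{-3i/4},\qquad i=0,\dots,\lceil\log_2R\rceil,$$
with $\varepsilon^2=\varphi(1)$ and $\alpha_0=1/R$. Then $\alpha^*=1$ and $\varphi(t)=\sum_i\lambda_i^{3/2}t^2/(\lambda_i+t)^2$. Splitting the sum at $\lambda_i=t$ gives
$$\varphi(t)\le\Big(\frac1{1-2^{-3/2}}+\frac1{1-2^{-1/2}}\Big)t^{3/2}\le5t^{3/2}.$$
For $\alpha_0\le t\le1$, the term with $t\le\lambda_i<2t$ is at least $t^{3/2}/4$. Theorem 3.2 therefore applies with $p=3/2$ and $\kappa=20$, for which $M<2^{51}$.

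For the second claim take $A=b=\alpha_0=1$ and $\varepsilon=1/(1+R)$. Then $\alpha^*=1/R$ and $\|u_0\|_b\ge R\delta/2$. Now apply lemma 2.2 and (2.5). ∎

### 3.2. Doubling the parameter

A sharper restriction holds for rules that look only at $\alpha$ and $\Delta\alpha$. It comes from the following example, in which no choice of later step sizes can repair the first step. A similar kind of failure was found for interior point methods by Wächter and Biegler [12].

**Theorem 3.4.** *Let $\alpha_0>0$ and $1<s\le\tau$. There is a problem with $A\in\mathbb R^{2\times2}$ and $\Delta\alpha_0=\tau\alpha_0$ on which every run with $\gamma_0=s/\tau$ satisfies*
$$\alpha^*/2>\alpha_1>\alpha_2>\cdots .$$

*Proof.* Choose $\lambda_1>0$ so small that $\bar a=\lambda_1/(\lambda_1+\alpha_0)$ and $\bar v=1-\bar a$ satisfy
$$s\bar v>1,\qquad 1<\bar\delta^2:=\bar v^2(1+2\tau\bar a)<2 .$$
This is possible because $\bar\delta^2=1+2(\tau-1)\bar a+O(\bar a^2)$. Take
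$$A=\operatorname{diag}(\sqrt{\lambda_1},\sqrt\Lambda),\qquad b=(1,1)^T,\qquad\varepsilon^2=\varphi(\alpha_0)+2\tau W(\alpha_0).$$
At the starting point $P=W(\alpha_0)$ and $N=G/2$, so $\Delta\alpha_0=\tau\alpha_0$. As $\Lambda\to\infty$ we have $\delta=\varepsilon\to\bar\delta$, so the problem is solvable for large $\Lambda$. Also $\alpha^*\to\infty$, since $(\alpha^*/(\Lambda+\alpha^*))^2\ge\delta^2-1$.

By (2.6), the first component of $u$ after the first step is $\bar u=1+\bar a(s\bar v-1)>1$. Fix $c$ with $1<c<\min\{\bar u,\bar\delta\}$.

Consider any iterate $k\ge1$ with $T_k=\alpha_1$. By lemma 2.3, the second component of $u_k$ tends to zero as $\Lambda\to\infty$, uniformly in $k$ and in the step sizes. By lemma 2.2, $\|u_k\|_b\ge\min\{\bar u,\delta\}$. For large $\Lambda$ the first component therefore has modulus at least $c$, and
$$\frac{P_k}{\alpha_k}\le-\frac{c(c-1)}{\lambda_1+\alpha_1}+\frac1{4\Lambda}<0 .$$
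Take $\Lambda$ so large that also $\alpha^*>2\alpha_1$. Then $N_k>0$, so $\alpha_{k+1}<\alpha_k$ and $T_{k+1}=\alpha_1$. Induction completes the proof. ∎

**Corollary 3.5.** *Consider a rule in which $\gamma_k$ is a fixed function of $\alpha_k$ and $\Delta\alpha_k$ whenever $\Delta\alpha_k>0$. If it converges to the solution for all solvable problems and all $\alpha_0$, then it never more than doubles $\alpha$. It therefore needs at least $\log_2R-1$ iterations to reach $\operatorname{err}\le\frac12$ on every problem with $\alpha_0<\alpha^*$.*

*Proof.* If the rule gave $s>1$ for some pair $(\alpha,\Delta\alpha)$, theorem 3.4 would provide a problem on which it fails. The iteration bound follows from (2.5). ∎

## 4. Step size

We now show that the order $\log R$ can be attained. Starting from $\mu_0=0$, we use
$$\gamma_k=\begin{cases}\dfrac1{1+\tau_k}&\text{if }\tau_k>0,\\[3mm]\dfrac1{(1-\mu_k)^{-1}+|\tau_k|}&\text{if }\tau_k\le0,\end{cases}\qquad\quad\mu_{k+1}=(1-\gamma_k)\max\{1-\gamma_k,\ \mu_k\}. \tag{4.1}$$
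We call the two cases *increasing* and *decreasing* steps. The first has the form of the damped step for self-concordant functions [9], with $\tau$ in place of the Newton decrement. The second is a linear update of $1/\alpha$, a variable long used to obtain monotone iterations for the scalar discrepancy equation [10].

Throughout this section the step sizes are given by (4.1). All constants, including those in $O(\cdot)$, are absolute, and $C$ may change from line to line.

### 4.1. Near the discrepancy curve

The scalar $\mu$ bounds the relative deviation $h=e/a$ of every filter factor from its value on the curve.

**Lemma 4.1.** *The step sizes (4.1) define a run that never stops. All its iterates satisfy $0\le h\le\mu<1$ and*
$$(1-\mu)W\le P\le W+\|e\|_b\sqrt W. \tag{4.2}$$

*Proof.* Initially $h=\mu=0$. Assume $0\le h\le\mu<1$. Then $(1-\mu)a\le f\le a$ and $u=v+e\ge v$, which gives (4.2). In particular the Jacobian is invertible. By (4.1) we have $0<\gamma\le1$ and $|s|<1$, so $\alpha'>0$ and $\mu'<1$. From (2.6) and $a'=a/(1+sv)$ we obtain
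$$h'=\big(1-\gamma(1+sv)\big)h+s^2v^2(1-h). \tag{4.3}$$

In an increasing step $\gamma=1-s$, and (4.3) becomes
$$h'=sah+s^2vu. \tag{4.4}$$
Thus $0\le h'\le s(a\mu+vs)\le\mu'$.

In a decreasing step put $\sigma=-s$, so that $\gamma=(1-\mu)(1-\sigma)$. The right side of (4.3) is non-negative and non-decreasing in $v$. At $v=1$ its slope in $h$ is $(1-\sigma)(1+\sigma-\gamma)\ge0$. Substituting $v=1$ and $h=\mu$ gives
$$h'\le1-\gamma\big(1+\sigma+\mu(1-\sigma)\big)=(1-\gamma)^2=\mu',$$
where the last equality uses $1-\gamma\ge\mu$. ∎

### 4.2. Near the solution

The region of quadratic convergence has a size independent of the problem when it is measured by
$$r=\max\big\{|\log q|,\ \mu,\ \|e\|_b/\sqrt{W^*}\big\}.$$

**Lemma 4.2.** *There is a constant $\bar r>0$ such that $r_k\le\bar r$ implies $\operatorname{err}_{k+j}\le2^{-2^j}$ for all $j\ge0$.*

*Proof.* Let $r$ be small. By (2.3) and (4.2),
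$$P=W^*(1+O(r)),\qquad N=W^*\big(-\log q+O(r^2)\big).$$
Hence $\tau=-\log q+O(r^2)$ and $1-\gamma=O(r)$. It follows that $\log q'=\log q+\log(1+\gamma\tau)=O(r^2)$ and $\mu'=O(r^2)$. By (4.3), $e'\le O(r)e+O(r^2)av^2$, and $\|av^2\|_b\le\sqrt W$. Thus $r'\le Cr^2$.

Componentwise, $f/a^*=(1-h)a/a^*$ and $v/v^*$ are both $1+O(r)$. Together with $W^*\le\delta^2$ this gives $\operatorname{err}\le Cr$. Use the same $C$ in both estimates, and choose $\bar r\le1/(2C)$ so small that they hold for $r\le\bar r$. Then $Cr_{k+j}\le2^{-2^j}$ by induction. ∎

### 4.3. Decreasing steps

Let $X=\alpha/(1-\mu)$. A single decreasing step may reduce $E$ very little, but it always at least halves the product $EX$.

**Lemma 4.3.** *If $\tau\le0$, then $\alpha\ge\alpha^*$, $\tau'\le0$ and*
$$0\le E'\le\frac{2-\gamma}2\,E,\qquad X'=\frac X{2-\gamma}\le\frac{X+\alpha}2 .$$

*Proof.* Since $P>0$ we have $N\le0$, so $\alpha\ge\alpha^*$. Put $\sigma=-s$. By lemma 4.1 and (2.6),
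$$v'\le u'=u-\gamma e-\sigma vf\le u .$$
Hence $(u'-v')^2\le(u-v')^2$, which gives $N'\le N+\langle u(v-v')\rangle$. Furthermore
$$v-v'=\frac{\sigma av}{1-\sigma v}\le\frac{\sigma}{1-\sigma}\,av=|\tau|(1-\mu)av\le|\tau|fv .$$
Therefore $N'\le N+|\tau|P=0$. So $\tau'\le0$ and $\alpha'\ge\alpha^*$, and then $E'\ge0$ because $u'\ge v'$.

Since $0\le u-u'\le u$, we have $\|u-u'\|_b^2\le\langle u(u-u')\rangle$, and the upper bound for $E'$ follows from (2.7). Finally,
$$X'=\frac{(1-\sigma)\alpha}{\gamma(2-\gamma)}=\frac X{2-\gamma}\le\frac{1+\gamma}2\,X,$$
and $\gamma X\le\alpha$. ∎

**Lemma 4.4.** *If $\tau_k\le0$, then $r_{k+j}\le\bar r$ for all*
$$j\ge\log_2(X_k/\alpha^*)+\log_2\max\{1,E_k/W^*\}+C .$$

*Proof.* Shift the indices so that $k=0$. By lemma 4.3 all further steps are decreasing, $E$ and $X$ do not increase, and $E_jX_j\le2^{-j}E_0X_0$. Fix a small constant $c\in(0,1)$. Since $X_j\ge\alpha^*$, there is a first index $l$ with $E_l\le cW^*$. If $l>0$, then $cW^*X_l\le E_{l-1}X_{l-1}$. In either case
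$$2^lX_l\le X_0\max\{1,\ 2E_0/(cW^*)\}. \tag{4.5}$$

By (2.4),
$$E=\|e\|_b^2+2\langle ev\rangle+\varphi(\alpha)-\delta^2\ge\|e\|_b^2+2(1-1/q)W^* . \tag{4.6}$$
For $j\ge l$ this gives $\|e_j\|_b^2\le cW^*$ and $1\le q_j\le1+c$. The last inequality of lemma 4.3 then yields
$$X_j\le(1+c)\alpha^*+2^{l-j}X_l .$$
By (4.5), the stated bound on $j$ with a suitable $C$ ensures both $j\ge l$ and $2^{l-j}X_l\le c\alpha^*$. Then $\mu_j\le2c$, so $r_j\le\max\{2c,\sqrt c\}$. This is at most $\bar r$ if $c$ is small enough. ∎

### 4.4. Increasing steps

Now let $\alpha_0<\alpha^*$. By lemma 4.3, all increasing steps come before the decreasing ones. We say that iterate $k$ belongs to the *ascent* if $\tau_j>0$ for all $j<k$.

**Lemma 4.5.** *Let $t=\alpha/\lambda$. Every iterate of the ascent satisfies*
$$f\ge\exp(-t),\qquad u\le t,\qquad e\le2av,\qquad e^2\le\tfrac34av^2,\qquad q<8 .$$
*If in addition $\tau>0$, then $q<4$.*

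*Proof.* In an increasing step, (2.6) reads
$$f'=a(\gamma+sf),\qquad\gamma=1-s. \tag{4.7}$$
We have $a=1/(1+t)\ge\exp(-t)$, which proves the first bound at the starting point. If $f\ge\exp(-t)$, convexity gives $\gamma+sf\ge\exp(-st)$, and so $f'\ge\exp(-t')$. The bound $u\le t$ follows.

Next, $h\le1-(1+t)\exp(-t)\le\min\{1,t/2\}$. Hence $h\le2v$ and
$$\frac{e^2}{av^2}=\frac{h^2}{t^2}+\frac{h^2}t\le\frac34 .$$
If $q\ge4$, then (2.2) and $a^*\ge a$ give $v^2-v^{*2}\ge\frac34av^2\ge e^2$, so $N\le0$. Thus increasing steps start at $q<4$ and end at $q<8$. ∎

On average the parameter grows at least by the golden ratio $g=(1+\sqrt5)/2$ per step.

**Lemma 4.6.** *If iterate $k$ belongs to the ascent and $q_k\le1/400$, then $\alpha_k\ge g^{k-1}\alpha_0/2$.*

*Proof.* We first show that the iterates $j\le k$ satisfy, componentwise,
$$2ufv+u^2-v^{*2}\le86\,q\,(v^{*2}-v^2). \tag{4.8}$$
If $v\le1/8$, then $u\le t\le8v/7$ and $v/v^*=qa+v\le1/2$. So $2ufv+u^2\le4v^2\le v^{*2}$, and the left side is non-positive. If $v>1/8$, the left side is at most $1-v^{*2}\le2a^*$, while (2.2) gives
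$$v^{*2}-v^2\ge2v^2a^*(1/q-1)\ge\frac{3a^*}{128\,q}.$$
This proves (4.8). Summing it gives $2P+E\le G/4$.

Suppose that $\tau_j\le2$ for some $j\le k$. Then $2P_j\ge N_j\ge G_j/2$, so $-E_j\ge G_j/4$. On the other hand, (2.7) gives $E'\ge sE$, and $E_0=-G_0$. Therefore
$$\prod_{i<j}s_i\ge\frac{G_j}{4G_0}.$$
By (2.2), the quantity $\alpha G/(1-q)=\alpha^*\langle a^*v(v^*+v)\rangle$ increases with $\alpha$. Hence $\alpha_jG_j\ge\alpha_0G_0/2$, and
$$\prod_{i<j}s_i(1+s_i)=\frac{\alpha_j}{\alpha_0}\prod_{i<j}s_i\ge\frac18 .$$
The function $\xi\mapsto\xi+\log(\exp\xi-1)$ is concave, vanishes at $\log g$ and has slope $2+g$ there. So $s(1+s)\le((1+s)/g)^{2+g}$ for all $s>0$. Since $2+g>3$, we obtain $\alpha_j\ge g^j\alpha_0/2$.

Every step with $\tau>2$ has $1+s>5/3>g$. The lemma follows by applying the previous estimate to the last $j\le k$ with $\tau_j\le2$, if there is one. ∎

A very small $\gamma$ at the end of the ascent could leave $\mu$ close to $1$ and slow down the decreasing steps. The next lemma excludes this.

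**Lemma 4.7.** *Every increasing step that starts at $q\ge1/2$ has $\tau\le C$.*

*Proof.* With the fixed weight $\omega=v^{*2}$, define
$$Q=\langle\omega f\rangle,\qquad Y=\langle\omega a\rangle,\qquad y=Q/Y,\qquad z=\langle\omega a^2\rangle/Y\le1 .$$
We show that $y$, which equals $1$ initially, stays bounded away from zero during the ascent.

Let $0<\theta<1$. A component with $a>\theta$ has $f\ge\exp(-1/\theta)$ by lemma 4.5. Hence
$$z\le\theta+\exp(1/\theta)\,y. \tag{4.9}$$

Consider an increasing step. By (2.2), $v^{*2}-v^2\le2\omega a$. Since $q<4$, we also have $e^2\le4a^2v^2\le64\,\omega a^2$. Thus
$$N\le(1+32z)Y. \tag{4.10}$$
Now use (4.7), $\gamma=sP/N$, $P\ge\langle\omega v^2f\rangle$ and $v^2+a\ge3/4$. This gives
$$Q'=\gamma Y+s\langle\omega af\rangle\ge\frac{s\,\langle\omega f(v^2+a)\rangle}{1+32z}\ge\frac{3s\,Q}{4(1+32z)} .$$
Since $1/(1+sv)\le1/(1+s)+a$, we have $Y'\le(1/(1+s)+z)Y$. Also $Y'\le Y$. Consequently
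$$y'\ge\gamma\qquad\text{and}\qquad\frac{y'}y\ge\frac{3s}{4(1+32z)\big(\frac1{1+s}+z\big)} .$$

If $\gamma\ge1/10$, then $y'\ge1/10$. Otherwise $s>9/10$. The last fraction is then always at least $1/75$, and it is at least $1$ when $z\le1/200$. By (4.9) with $\theta=1/400$, there is a constant $\bar y\in(0,1)$ such that $y\le\bar y$ implies $z\le1/200$. By induction, $y\ge\bar y/75$ throughout the ascent.

Finally, if $q\ge1/2$, then $v\ge v^*/2$ and $P\ge\langle v^2f\rangle\ge Q/4$. With (4.10) this gives $\tau\le132/y\le C$. ∎

### 4.5. Number of iterations

**Theorem 4.8.** *There is an absolute constant $C$ with the following property. For every problem with $\|b_\perp\|<\varepsilon<\|b\|$, every $\alpha_0>0$ and every $0<tol\le1/2$, the run with step sizes (4.1) satisfies $\operatorname{err}_k\le tol$ for all*
$$k\ge c_0\log_2R+\log_2\log_2(1/tol)+C .$$
*Here $c_0=1/\log_2g<1.45$ if $\alpha_0<\alpha^*$, and $c_0=3$ otherwise.*

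*Proof.* By lemma 4.2 it suffices to reach $r\le\bar r$ within $c_0\log_2R+C$ steps.

If $\alpha_0\ge\alpha^*$, then $\tau_0\le0$ and $X_0=R\alpha^*$, and (2.4) gives $E_0\le R^2W^*$. The result follows from lemma 4.4.

Let $\alpha_0<\alpha^*$. By lemma 4.6 we reach $q>1/400$ within $\log_gR+1$ steps. For the rest of the ascent, $1/400<q<8$, so $W$ and $W^*$ agree up to constant factors. Fix a small constant $c\in(0,1/2)$. At most $\log3200/\log(1+c)$ of the remaining increasing steps have $s>c$. Within a bounded number of further steps, one of the following therefore occurs.

- *Two consecutive increasing steps have $s_{k-1},s_k\le c$.* Then $\mu_k\le c$ and $\tau_k\le2c$. By (4.4), an increasing step satisfies $e'\le2se+sav^2$, so lemma 4.5 gives $\|e_k\|_b=O(c)\sqrt{W^*}$. By (4.2),
$$|G_k|\le2\tau_kP_k+\|e_k\|_b^2=O(c)\,W^*,$$
and (2.3) gives $\log q_k=O(c)$. Thus $r_k\le\bar r$ if $c$ was chosen small enough.

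- *The ascent ends at an iterate with $\tau_k\le0$.* Then $1\le q_k<8$ and $q_{k-1}>1/2$. Lemma 4.7 gives $1-\mu_k\ge\gamma_{k-1}\ge1/C$, so $X_k\le C\alpha^*$. The identity in (4.6), lemma 4.5 and (2.4) give $E_k\le5W(\alpha_k)+63W^*\le CW^*$. By lemma 4.4, a bounded number of further steps gives $r\le\bar r$. ∎

**Corollary 4.9.** *Consider all solvable problems and starting values with a given $R$. The worst-case number of iterations that the best run needs to reach $\operatorname{err}\le\frac12$ is $\Theta(\log R)$ as $R\to\infty$. This holds separately for $\alpha_0<\alpha^*$ and for $\alpha_0>\alpha^*$.*

*Proof.* Combine corollary 3.3 and theorem 4.8. ∎

The resulting method is summarized in algorithm 1.

> **Algorithm 1.** Newton on the Tikhonov-Morozov system with step size (4.1)
>
> 1. Choose $\alpha_0>0$, compute $x_0=x_{\alpha_0}$ and set $\mu_0=0$.
> 2. For $k=0,1,\dots$ until convergence:
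>    1. Compute the Newton direction $(\Delta x_k,\Delta\alpha_k)$ of (1.1) and set $\tau_k=\Delta\alpha_k/\alpha_k$.
>    2. Compute $\gamma_k$ and $\mu_{k+1}$ from (4.1).
>    3. Set $x_{k+1}=x_k+\gamma_k\Delta x_k$ and $\alpha_{k+1}=\alpha_k+\gamma_k\Delta\alpha_k$.

### 4.6. Remarks

The rule (4.1) belongs to the class of corollary 3.5, and its growth factor $1+\tau/(1+\tau)$ tends to $2$ as $\tau\to\infty$. The doubling limit in that corollary is therefore sharp. Moreover, on each problem with $\alpha_0<\alpha^*$, algorithm 1 reaches $\operatorname{err}\le\frac12$ within $1.45$ times the number of iterations of any always convergent rule in the class, plus a constant.

The projected method of [11] solves a system of the form (1.1) in each Krylov subspace, starting on the discrepancy curve of that system. Theorem 4.8 applies to these inner iterations whenever the projected problem is solvable. It does not bound the dimension of the Krylov subspace.

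## 5. Reference methods

### 5.1. The NTM step size

The step sizes in [11] are built from the matrix
$$D=\begin{pmatrix}A^TA+\alpha I&x\\-x^T&0\end{pmatrix}.$$
Both choices proposed there [11, Corollaries 2.7 and 2.8] satisfy
$$\gamma\,\max\{|\Delta\alpha|,\|\Delta x\|\}\,\|D^{-1}\|\le1. \tag{5.1}$$
This condition depends on the scaling of $A$ and $b$. In the next example it forces a polynomial number of iterations under every scaling.

**Theorem 5.1.** *Let $R\ge6$ and $\lambda,\beta>0$. Take $A=\operatorname{diag}(\sqrt\lambda,0)$, $b=(\beta,0)^T$, $\varepsilon=\beta R/(1+R)$ and $\alpha_0=\lambda$, so that $\alpha^*=R\alpha_0$. Every run satisfying (5.1) needs at least $R^{4/3}/34$ iterations to reach $\operatorname{err}\le\frac12$.*

*Proof.* There is one filter factor, and $x=(\xi,0)^T$ with $\xi=\beta f/\sqrt\lambda$. One singular value of $D$ is $\alpha$. The other two have product $\xi^2$, and the larger is at least $((\lambda+\alpha)^2+\xi^2)^{1/2}$. Put $z=\alpha/\lambda$ and $B=\beta\lambda^{-3/2}$. For $f>0$, condition (5.1) then implies
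$$|z'-z|\le\min\Big\{z,\ \frac{B^2f^2}{1+z}\Big\},\qquad|f'-f|\le\frac zB,\qquad|f'-f|<f. \tag{5.2}$$

Let $\nu$ be the first index with $z_\nu\ge R/2$. We claim that $0<f\le1/(1+z)$ up to and including this index. This holds initially. If it holds at an index below $\nu$, then $P>0$ and $N>0$, so $z<z'\le2z<R$ and $f'>0$. If $f'\le f$, the first Newton equation gives
$$(1+z')f'-1=(1-\gamma)\big((1+z)f-1\big)+(z'-z)(f'-f)\le0 .$$
If $f'>f$, the last Newton equation gives $u'\ge u+\Delta u=(u^2+v^{*2})/(2u)\ge v^*$. Hence $f'\le1/(1+R)\le1/(1+z')$. This proves the claim.

By (5.2), each of the first $\nu$ steps satisfies $z'^4-z^4\le15z^3(z'-z)\le15B^2$. Therefore $\nu\ge R^4/(256B^2)$.

By the time $z$ first reaches $3$, the filter factor has dropped from $1/2$ to at most $1/4$, in steps of size at most $3/B$. Therefore $\nu\ge B/12$. Multiplying the first bound by the square of the second gives $\nu^3\ge R^4/36864$, and $36864<34^3$. ∎

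### 5.2. Backtracking

Backtracking accepts the full step whenever it keeps $\alpha$ positive and reduces $\|F\|$ sufficiently. For (1.1) this is not safe, even with $A\in\mathbb R^{1\times1}$.

**Theorem 5.2.** *Let $A=1$, $b=100$, $\varepsilon=99$ and $\alpha_0=1$, so that $(x^*,\alpha^*)=(1,99)$. The full first step keeps $\alpha$ positive and reduces $\|F\|$ by more than $25\%$. Every run that takes it has $x_k<0$ and $\alpha_k<4$ for all $k\ge1$.*

*Proof.* From $x_0=50$ the full step gives $x_1=-23.01$ and $\alpha_1=3.9204$. It reduces $\|F\|$ from $3650.5$ to less than $2674$.

Suppose that $x<0$ and $0<\alpha<4$. The Newton equations give
$$x^+:=x+\Delta x=\frac{199-x^2}{2(100-x)}<1,\qquad x\,\Delta\alpha=100-(1+\alpha)x^+>95 .$$
So $\Delta\alpha<0$, and $\alpha'>0$ requires $\gamma<4|x|/95$. If $x^+<0$, then $x'<0$. If $x^+\ge0$, then $|x|<15$ and $\Delta x<16$, so $\gamma\Delta x<|x|$ and again $x'<0$. ∎

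## 6. Conclusions & remarks

In this paper we showed that the choice of step size can reduce the worst-case cost of Newton's method on the Tikhonov-Morozov system from at least order $R^{4/3}$ to order $\log R$. No step sizes in $(0,1]$ that keep $\alpha$ positive can reduce the order further. The rule that attains it uses a few scalar operations per step and needs neither a matrix norm nor a line search.

The logarithm is the cost of following the Newton directions of (1.1). A method that recomputes $x_\alpha$ at freely chosen parameters can bracket $\alpha^*$ by testing $\alpha_0 2^{\pm2^j}$ and then bisect the exponent. This standard search locates $\alpha^*$ within a factor $2$ using $O(\log\log R)$ solves. Our lower bounds do not cover such restarts, the multiplier formulation of [2, 3, 6, 7], or step sizes outside $(0,1]$.

We have not determined the best constants. The factor $1/51$ in corollary 3.3 and the additive constant in theorem 4.8 come from crude estimates. For the rules of corollary 3.5 and $\alpha_0<\alpha^*$, the optimal coefficient of $\log_2R$ lies between $1$ and $1/\log_2g\approx1.44$, and its exact value remains open.
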